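\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The exact asymptotics of a multivariate stable density\\ inside the cone of an arbitrary spectral measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the density $g(x)$ of a nondegenerate $\alpha$-stable law in $\R^d$, $d\geqslant2$, $0<\alpha<2$, as $|x|\to\infty$. No regularity is assumed of the spectral measure. We represent $g(x)$ by a sum of $d$ nonnegative integrals that contain only elementary functions and stable densities of lower dimension. The relative error is $O(|x|^{-\delta})$ with a small explicit $\delta>0$. The estimate is uniform on compact sets of directions interior to the convex cone generated by the spectral measure. It therefore covers all directions unless this measure is carried by a closed hemisphere. The representation extends to the derivatives of $g$, and it describes in total variation the jumps that lead to a distant point. For symmetric laws in the plane we also obtain a closed formula in terms of one-dimensional stable densities, with relative error $O(|x|^{-\beta})$ for every $\beta<\min(1,\alpha)$.
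\end{abstract}

\section{Introduction}

Many applications of stable laws, likelihood methods among them, require the density. Since the tails are heavy, it is often required far from the origin. On the line this problem has a classical solution. The density is expanded in powers of $|x|^{-\alpha}$, and the series is convergent for $\alpha<1$ and asymptotic for $\alpha>1$ \cite{Pollard,Bergstrom,Zolotarev}. Ament and O'Neil \cite{Ament} and Saenko \cite{Saenko} use estimates of its remainder to define a threshold coordinate, beyond which the series replaces numerical integration. The first term of the series is the density of the L\'evy measure: a large value is produced by one large jump.

The starting point of this article is the question of what replaces the representation of \cite{Saenko} in several dimensions. There a stable law depends on a measure $\sigma$ on the unit sphere, the spectral measure, and the difficulty begins with the first term. Earlier results fall into three groups.

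In the first group $\sigma$ has a density. The isotropic case was solved in \cite{BG}, and an expansion for smooth spectral densities was obtained in \cite{Arkhipov}. The decay $g(r\xi)\sim c(\xi)r^{-d-\alpha}$ and related bounds were studied under weaker conditions in \cite{Dziubanski,GH,KS}. In \cite{Chi} each spherical harmonic component of $g$ is expanded at infinity. It is remarked there that an expansion of $g$ itself is unlikely to exist when $\sigma$ has no density.

In the second group $\sigma$ consists of finitely many atoms. Hiraba \cite{Hiraba94,Hiraba03} studied the density along fixed rays. It decays like $r^{-k(1+\alpha)}$, where $k$ is the number of jumps needed to move along the ray. The exponent thus depends discontinuously on the direction.

The third group allows general or fractal $\sigma$ and consists mainly of inequalities. The bound $g(x)=O(|x|^{-1-\alpha})$ goes back to Pruitt and Taylor \cite{PT}. Watanabe \cite{Watanabe} and Bogdan and Sztonyk \cite{BS} obtained finer estimates in terms of the mass that $\sigma$ gives to small balls. For symmetric laws Forsstr\"om and Steif \cite{FS} found exact constants for the probabilities of dilated sets that are reached by $k$ jumps. As far as we know, no asymptotic formula for the density has been published for a general spectral measure.

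We obtain such a formula. Let $X$ be a random vector in $\R^d$, $d\geqslant2$, with characteristic function
\begin{equation}\label{eq:cf}
 \exp\Big\{i\langle b,t\rangle+\int\big(e^{i\langle t,z\rangle}-1-i\langle t,z\rangle1_{|z|\leqslant1}\big)\nu(dz)\Big\},\qquad
 \nu(A)=\int\sigma(ds)\int_0^\infty1_A(rs)\frac{dr}{r^{1+\alpha}}.
\end{equation}
Here $0<\alpha<2$, $b\in\R^d$, and $\sigma$ is a probability measure on the unit sphere whose support spans $\R^d$. Up to a scale factor these are all the nondegenerate non-Gaussian stable laws \cite[\S14]{Sato}, the strictly stable ones included. Let $K$ be the closed convex cone generated by $\supp\sigma$. Theorem~\ref{th:main} gives $g(x)$ with a relative error tending to zero, uniformly on compact sets of directions interior to $K$. For symmetric laws $K=\R^d$. Along rays outside $K$ the density decays at least exponentially. Directions on the boundary of $K$ are not treated. In Section~\ref{sec:calc} we calculate limits along rays and obtain a closed formula for symmetric laws in the plane.

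\section{The representation of the probability density through its marginals}

For $x\neq0$ put $R=|x|$, $\xi=x/R$ and
\[
 \varkappa(x)=\min\Big\{\int\langle u,s\rangle_+\,\sigma(ds):\ |u|=1,\ \langle u,x\rangle\geqslant0\Big\}.
\]
By the separation theorem, $\varkappa(x)>0$ exactly when $x$ is interior to $K$. In this section we assume that $\varkappa(x)\geqslant\kappa$, where $\kappa\in(0,1]$ is fixed. Applying this assumption to the vector $u+\kappa\xi/4$, we get
\begin{equation}\label{eq:stab}
 \int\langle u,s\rangle_+\,\sigma(ds)\geqslant\kappa/2\quad\text{if}\quad |u|=1,\ \langle u,\xi\rangle\geqslant-\kappa/4 .
\end{equation}
In particular, $\varkappa$ is bounded away from zero on compact sets of directions interior to $K$. The letters $C,c$ denote positive constants that depend only on $d,\alpha,\kappa$, an upper bound for $|b|$, and the parameter $\eta$ and the derivative $\partial$ introduced below. They do not otherwise depend on $\sigma$ or $x$. We write $B(x,h)$ for a closed ball and put
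\[
 N=d(1+\alpha).
\]

We separate large jumps from small ones in the usual way (cf.\ \cite{Watanabe,BS,KS}). Let
\[
 f(r)=\max(1,r)^{-1-\alpha},\qquad \mu(A)=\int\sigma(ds)\int_0^\infty1_A(rs)f(r)\,dr .
\]
The measure $\mu$ is finite, $\mu\leqslant\nu$, and $\nu-\mu$ is carried by the unit ball. Let $\Pi$ be a Poisson process with intensity $\mu$. We call its points jumps, and we denote by $S$ their sum and by $\Pi_T$ the set of jumps longer than $T$. Then $X$ has the law of $X'+S$, where $X'$ is independent of $\Pi$ and has L\'evy measure $\nu-\mu$. By Lemma~\ref{lem:q} of the Appendix, $X'$ has a smooth density $q$, and for every partial derivative $\partial$ of any order, zero included,
\begin{equation}\label{eq:gq}
 |\partial q(w)|\leqslant Ce^{-|w|},\qquad \partial g(x)=\E\,\partial q(x-S).
\end{equation}
For a linear subspace $V\neq\{0\}$ put
\[
 g_V(x)=\int_{x+V}g(w)\,dw .
\]
By \eqref{eq:gq} this function is smooth and bounded by $C$, and it can be differentiated under the integral sign. It is the density of the orthogonal projection of $X$ on $V^\perp$, evaluated at the projection of $x$. Thus it is a stable density in dimension $d-\dim V$, and $g_{\R^d}=1$.

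We shall repeatedly use the elimination step from the proof of Carath\'eodory's theorem. Fix $v\in\R^m\setminus\{0\}$. For $r\in(0,\infty)^m$ let $j$ be the first index that minimizes $r_i/|v_i|$, and put $t=r_j/v_j$ and $r'=r-tv$. Then
\begin{equation}\label{eq:elim}
 r'_j=0,\qquad 0\leqslant r'_i\leqslant2r_i\quad\text{for all }i .
\end{equation}
For each fixed $j$ the map $r\mapsto(r_j,(r'_i)_{i\neq j})$ is linear and preserves Lebesgue measure.

We call vectors $z_1,\dots,z_m$ \emph{$h$-dependent} if $|\sum a_iz_i|\leqslant h$ for some real $a_i$ with $\max|a_i|\geqslant1$.

\begin{lemma}\label{lem:elim}
(a) $\mu^{*(d+1)}\leqslant C\mu^{*d}$.

(b) Let $T,h\geqslant1$ and $1\leqslant m\leqslant d+1$. Restrict the product measure $\mu^m$ to the $h$-dependent tuples of vectors longer than $T$, and let $\omega_m$ be its image under summation. Then for every ball
\[
 \omega_m(B(w,l))\leqslant CT^{-\alpha}\mu^{*(m-1)}(B(w,l+2h)).
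\]
\end{lemma}

\begin{proof}
(a) Fix unit vectors $s_1,\dots,s_{d+1}$ and $v\neq0$ with $\sum v_is_i=0$. Elimination preserves $\sum r_is_i$, and $f(r_i)\leqslant2^{1+\alpha}f(r'_i)$ by \eqref{eq:elim}. Hence for every Borel set $A$
\[
 \int1_A\Big(\sum_ir_is_i\Big)\prod_if(r_i)\,dr_i
 \leqslant2^N\|f\|_1\sum_j\int1_A\Big(\sum_{i\neq j}r'_is_i\Big)\prod_{i\neq j}f(r'_i)\,dr'_i .
\]
Neither side involves $v$. Integration over the directions gives (a).

(b) Fix $s_1,\dots,s_m$ and divide $(T,\infty)^m$ into the boxes $\prod(\ell_i,2\ell_i]$, where $\ell_i\in\{T,2T,4T,\dots\}$. Suppose that a box contains a point $r^0$ for which the vectors $r_i^0s_i$ are $h$-dependent, with coefficients $a_i$. Apply elimination on the whole box with $v_i=a_ir_i^0$. Then $|t|\leqslant2$, so $\sum r_is_i$ moves by at most $2h$. The contribution of the box is therefore at most
\[
 \sum_j\ell_j^{-\alpha}\int1_{B(w,l+2h)}\Big(\sum_{i\neq j}r'_is_i\Big)\prod_{i\neq j}\ell_i^{-1-\alpha}1_{0\leqslant r'_i\leqslant4\ell_i}\,dr'_i .
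\]
Sum this bound over all boxes. The dyadic sums satisfy $\sum\ell^{-\alpha}\leqslant CT^{-\alpha}$ and $\sum_{\ell\geqslant r/4}\ell^{-1-\alpha}\leqslant Cf(r)$. It remains to integrate over the directions.
\end{proof}

To estimate relative errors we need lower bounds for $g$ and for its marginals.

\begin{lemma}\label{lem:lower}
Let $R\geqslant C$ and $h\geqslant1$. Then

(a) $g(x)\geqslant cR^{-N}$;

(b) $\mu^{*n}(B(x,h))\leqslant C^{n+1}h^Ng(x)$ for all $n\geqslant0$;

(c) $g_V(x)\geqslant ch^{-N}$ if $\dist(x,V)\leqslant h\leqslant cR$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:ball}
 \mu^{*d}(B(w,\epsilon))\geqslant c\epsilon^d\quad\text{for}\quad w\in B(\xi,\kappa/8),\ 0<\epsilon\leqslant1 .
\end{equation}
Let $s_1,\dots,s_m$ be independent with law $\sigma$. Apply Chebyshev's inequality on a finite net of the sphere. For a suitable $m=m(d,\kappa)\geqslant d$ we find that, with probability at least $1/2$, $m^{-1}\sum\langle u,s_j\rangle_+\geqslant\kappa/4$ for all the vectors $u$ in \eqref{eq:stab}. Fix such $s_j$. Comparison of support functions shows that
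\[
 B(\xi,\kappa/4)\subset\Big\{\sum r_js_j:\ 0\leqslant r_j\leqslant8/(\kappa m)\Big\}.
\]
Put $a=\kappa/(8m)$ and apply this to $w-a\sum s_j$. We get $w=\sum r_j^0s_j$ with $a\leqslant r_j^0\leqslant C$. The map $r\mapsto\sum r_js_j$ sends $[0,a]^m$ into the unit ball. Hence some set $A\subset[0,a]^m$ of measure at least $c\epsilon^d$ is sent into one ball of radius $\epsilon/2$. For $r^1\in A$, the set $r^0-r^1+A$ lies in $[0,C]^m$ and is sent into $B(w,\epsilon)$. Thus $\mu^{*m}(B(w,\epsilon))\geqslant c\epsilon^d$, and Lemma~\ref{lem:elim}(a) gives \eqref{eq:ball}.

The definition of $f$ implies that for all Borel sets $A$
\begin{equation}\label{eq:scale}
 \mu^{*n}(\lambda A)\geqslant\lambda^{-n\alpha}\mu^{*n}(A)\quad(\lambda\geqslant1),\qquad
 \mu^{*n}(\lambda A)\geqslant\lambda^{n}\mu^{*n}(A)\quad(0<\lambda\leqslant1).
\end{equation}
Since $q$ has integral one, the bounds \eqref{eq:gq} for $q$ and its gradient show that $q\geqslant c$ on some ball of radius $c$ inside $B(0,C)$. Together with \eqref{eq:ball} and \eqref{eq:scale} this gives
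\begin{equation}\label{eq:cone}
 (q*\mu^{*d})(w)\geqslant c\lambda^{-N}\quad\text{if}\quad\lambda\geqslant C,\ |w-\lambda\xi|\leqslant\kappa\lambda/16 .
\end{equation}
We have $g=e^{-\|f\|_1}\sum_nq*\mu^{*n}/n!$, so (a) follows on taking $\lambda=R$.

Now put $\lambda=C_1h$, where $C_1\geqslant32/\kappa$ is large enough for \eqref{eq:cone}. By Lemma~\ref{lem:elim}(a) it suffices to prove (b) for $n\leqslant d$. If $\lambda\geqslant R/2$, then (b) follows from (a). Otherwise \eqref{eq:scale}, used with the factor $1-\lambda/R$, gives $\mu^{*n}(B(x-\lambda\xi,h))\geqslant2^{-d}\mu^{*n}(B(x,h))$. By \eqref{eq:cone},
\[
 g(x)\geqslant c\,(q*\mu^{*d}*\mu^{*n})(x)\geqslant c\lambda^{-N}\mu^{*n}(B(x-\lambda\xi,h)),
\]
and (b) follows.

In (c) we may assume $\lambda\leqslant R$. The distance from $\lambda\xi$ to $x+V$ equals $(1-\lambda/R)\dist(x,V)\leqslant h$. So \eqref{eq:cone} holds on a unit ball of the plane $x+V$, and integration over this ball gives (c).
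\end{proof}

The next lemma shows that long jumps which are nearly dependent contribute little to $g(x)$. For an event $A$ determined by $\Pi$ put $M(A)=\E[e^{-|x-S|};A]$.

\begin{lemma}\label{lem:rare}
Let $R\geqslant C$ and $T,h\geqslant1$. Let $D(T,h)$ be the event that $\Pi_T$ has an $h$-dependent subset of at most $d+1$ points. Let $W(T)$ be the event $|x-\sum_{z\in\Pi_T}z|>T^2$. Then
\[
 M(D(T,h))\leqslant Ch^NT^{-\alpha}g(x),\qquad M(W(T))\leqslant CR^Ne^{-T}g(x).
\]
\end{lemma}

\begin{proof}
We have $e^{-|w|}\leqslant\sum_{l\geqslant1}e^{1-l}1_{|w|\leqslant l}$. The Mecke formula \eqref{eq:mecke} and Lemmas~\ref{lem:elim}(b) and~\ref{lem:lower}(b) give
\[
 M(D(T,h))\leqslant\sum_{m=1}^{d+1}\sum_{l\geqslant1}\sum_{n\geqslant0}\frac{e^{1-l}}{n!}(\omega_m*\mu^{*n})(B(x,l))
 \leqslant T^{-\alpha}g(x)\sum_{l,n}\frac{C^{n+1}}{n!}e^{-l}(l+2h)^N .
\]
This proves the first estimate. On $W(T)$ we have $|x-S|\geqslant|x-S|/T\geqslant T-\#\Pi$. Since $\E e^{\#\Pi}\leqslant C$, the second estimate follows from Lemma~\ref{lem:lower}(a).
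\end{proof}

We now define the terms of the representation. Fix
\begin{equation}\label{eq:eta}
 0<\eta\leqslant\Big(\frac{\alpha}{4N}\Big)^{d}\qquad\text{and put}\qquad T_k=|x|^{\eta^k},\quad k=0,1,\dots,d .
\end{equation}
Call a family of $k\leqslant d$ vectors \emph{close to $x$} if the distance from $x$ to its linear span is less than $T_k$. The empty family is not close to $x$. Let
\[
 \Theta_k(x)=\{\s=(s_1,\dots,s_k):\ |s_j|=1,\ \s\text{ is close to }x,\text{ and no proper subfamily of }\s\text{ is}\}.
\]
Since $T_k$ decreases with $k$ when $R>1$, every $\s\in\Theta_k(x)$ is linearly independent. For a linearly independent family $\s$ of unit vectors let $V=V(\s)$ be its span and $\Delta(\s)$ the $k$-dimensional volume of the parallelepiped it generates. Write the orthogonal projection of $x$ on $V$ as $\sum y_js_j$, and put
\[
 \Lambda(x,\s)=\frac{(y_1\cdots y_k)^{-1-\alpha}}{\Delta(\s)}\quad\text{if all }y_j>0 .
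\]
In all other cases, including that of dependent $\s$, put $\Lambda(x,\s)=0$.

Let $\s\in\Theta_k(x)$, and let $e_j\in(0,1]$ be the distance from $s_j$ to the span of the other $s_i$. The distance from $x$ to that span is at least $T_{k-1}$ and at most $|y_j|e_j+T_k$. Also $|y_j-r_j|e_j\leqslant|x-\sum r_is_i|$ for all real $r_i$. Therefore, for $R\geqslant C$,
\begin{equation}\label{eq:coord}
 |y_j|\geqslant|y_j|e_j\geqslant\frac{T_{k-1}}2,\qquad
 \Big|\frac{r_j}{y_j}-1\Big|\leqslant\frac{2}{T_{k-1}}\Big|x-\sum_ir_is_i\Big| .
\end{equation}

The proof uses some intermediate scales. Put $\gamma=\eta^{1/d}\leqslant\alpha/(4N)$ and $U_l=R^{\gamma^l}$, so that $T_k=U_{kd}$. Put also $L_k=U_{(k-1)d+1}$ and $T_*=U_{d^2+1}$. Since $\gamma<1/3$ and $d\geqslant2$,
\begin{equation}\label{eq:levels}
 T_*^2<T_d\leqslant T_k\leqslant L_k^{\gamma},\qquad L_k^3\leqslant T_{k-1}\qquad(1\leqslant k\leqslant d).
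\end{equation}
We call a set $J\subset\Pi$ of $k$ jumps, $1\leqslant k\leqslant d$, \emph{leading} if
\begin{enumerate}
\item[(i)] the directions of its jumps form an element of $\Theta_k(x)$;
\item[(ii)] all other jumps have length at most $L_k$, and $|x-\sum_{z\in J}z|\leqslant dL_k$.
\end{enumerate}

\begin{lemma}\label{lem:leading}
Let $R\geqslant C$. There is at most one leading set. The event $A_0$ that there is none satisfies $M(A_0)\leqslant CT_*^{-\alpha/2}g(x)$.
\end{lemma}

\begin{proof}
By \eqref{eq:coord} and \eqref{eq:levels}, the jumps of a leading set of size $k$ have length at least $T_{k-1}/4>L_k$. So this set equals $\Pi_{L_k}$. Two leading sets are therefore nested, and the minimality in the definition of $\Theta_k(x)$ forces them to coincide.

Consider the events $W(T_*)$ and $D(U_l,U_{l+1}^2)$, $1\leqslant l\leqslant d^2+1$. We have $U_{l+1}^{2N}U_l^{-\alpha}\leqslant U_l^{-\alpha/2}$, and $T_*$ is a positive power of $R$. By Lemma~\ref{lem:rare}, the union of these events has $M$-measure at most $CT_*^{-\alpha/2}g(x)$. Suppose that none of them occurs. We show that a leading set exists.

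Write $\Pi_{T_*}=\{z_1,\dots,z_m\}$ and $z_j=r_js_j$ with $|s_j|=1$. The event $D(T_*,1)$ does not occur, so $m\leqslant d$. Also $|x-\sum z_j|\leqslant T_*^2<T_d$. Hence $\Pi_{T_*}$ is close to $x$. Choose a subset $J$ that is close to $x$ and minimal under inclusion, and number the jumps so that $J=\{z_1,\dots,z_k\}$. Then (i) holds. If $r_j\leqslant L_k$ for all $j>k$, then (ii) holds as well.

Assume instead that $r_j>L_k$ for some $j>k$. Put $a_j=1-y_j/r_j$ for $j\leqslant k$ and $a_j=1$ for $j>k$. Then
\begin{equation}\label{eq:relation}
 \Big|\sum_{j\leqslant m}a_jz_j\Big|\leqslant\Big|\sum_{j\leqslant m}z_j-x\Big|+\Big|x-\sum_{j\leqslant k}y_js_j\Big|\leqslant2T_k .
\end{equation}
If $r_j\leqslant L_k$ for some $j\leqslant k$, then \eqref{eq:coord} and \eqref{eq:levels} give $|a_j|\geqslant L_k^2/2-1\geqslant2T_k$. Dividing \eqref{eq:relation} by $2T_k$, we find that $D(T_*,1)$ occurs, which is excluded.

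Thus all the jumps of $J$ and at least one other are longer than $L_k$. At most $d-2$ of the numbers $r_j$ lie in $(T_k,L_k]$. This interval is the union of $d-1$ intervals $(U_{l+1},U_l]$, so one of them contains no $r_j$. For that $l$, delete from \eqref{eq:relation} the terms with $r_j\leqslant U_{l+1}$. They all have $a_j=1$. The remaining jumps are longer than $U_l$, one of them has coefficient $1$, and their combination has length at most $2T_k+dU_{l+1}\leqslant U_{l+1}^2$. So $D(U_l,U_{l+1}^2)$ occurs, which is also excluded.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $d\geqslant2$, $0<\alpha<2$ and $0<\kappa\leqslant1$. Let $\eta$ satisfy \eqref{eq:eta}, and put $\delta=\alpha\eta^{d+1}/2$. For every law \eqref{eq:cf} and every $x$ with $\varkappa(x)\geqslant\kappa$ and $|x|\geqslant C$,
\begin{equation}\label{eq:main}
 g(x)=\sum_{k=1}^{d}\frac1{k!}\int_{\Theta_k(x)}\Lambda(x,\s)\,g_{V(\s)}(x)\,\sigma(ds_1)\cdots\sigma(ds_k)+\mathcal R(x),
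 \qquad|\mathcal R(x)|\leqslant C|x|^{-\delta}g(x).
\end{equation}
For every partial derivative $\partial$, the same sum with $\partial g_{V(\s)}$ in place of $g_{V(\s)}$ differs from $\partial g(x)$ by at most $C|x|^{-\delta}g(x)$. The constant $C$ depends only on $d,\alpha,\kappa,\eta,\partial$ and an upper bound for $|b|$.
\end{theorem}

\begin{proof}
Denote the sum in \eqref{eq:main} by $G(x)$, and the sum with derivatives by $G_\partial(x)$. Since $\Delta(\s)\geqslant\prod e_j$, \eqref{eq:coord} shows that $\Lambda\leqslant1$ on $\Theta_k(x)$. Both sums are therefore finite. Put $\varphi=\partial q$ and $\epsilon=T_*^{-\alpha/2}$, and note that $\epsilon\leqslant R^{-\delta}$. By \eqref{eq:gq} and Lemma~\ref{lem:leading},
\[
 \partial g(x)=\E\sum_{J\text{ leading}}\varphi(x-S)+O(\epsilon g(x)).
\]
By the Mecke formula the expectation equals $\sum_k\frac1{k!}\int_{\Theta_k(x)}I(\s)\,\sigma^k(d\s)$, where
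\begin{equation}\label{eq:I}
 I(\s)=\int_{(0,\infty)^k}1_{|w|\leqslant dL_k}\,\E\big[\varphi(w-S);\,\Pi_{L_k}=\emptyset\big]\prod_jf(r_j)\,dr_j,\qquad w=x-\sum_jr_js_j .
\end{equation}

For real $r_j$ with $|w|\leqslant dL_k$, \eqref{eq:coord} and \eqref{eq:levels} give $r_j=y_j(1+O(L_k^{-2}))$. If some $y_j$ is negative, then $I(\s)=0=\Lambda(x,\s)$. If all $y_j$ are positive, every point $w\in x+V$ with $|w|\leqslant dL_k$ corresponds to values $r_j>1$. In that case
\begin{equation}\label{eq:jac}
 \prod_jf(r_j)\,dr_j=(1+O(L_k^{-2}))\,\Lambda(x,\s)\,dw,
\end{equation}
where $dw$ is Lebesgue measure on $x+V$.

We next remove the two restrictions in \eqref{eq:I}. For every value of $S$ we have $\int_{x+V}|\varphi(w-S)|\,dw\leqslant C$. Conditioning on $\#\Pi$ shows that the event $\sum_{z\in\Pi}|z|>L_k$ has probability at most $CL_k^{-\alpha}$. Off this event $\Pi_{L_k}$ is empty and $|S|\leqslant L_k$, so the region $|w|>dL_k$ contributes at most $Ce^{-L_k/2}$. Consequently
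\[
 I(\s)=\Lambda(x,\s)\big(\partial g_V(x)+O(L_k^{-\alpha})\big).
\]
By Lemma~\ref{lem:lower}(c) and \eqref{eq:levels}, $g_V(x)\geqslant cT_k^{-N}\geqslant cL_k^{-\alpha/4}$. Hence $L_k^{-\alpha}\leqslant C\epsilon g_V(x)$, and integration over $\s$ gives
\[
 |\partial g(x)-G_\partial(x)|\leqslant C\epsilon\,(g(x)+G(x)).
\]
For the derivative of order zero this implies $G(x)\leqslant2g(x)$ when $R\geqslant C$. Substituting this bound on the right proves the theorem.
\end{proof}

The proof also shows how the point $x$ is reached. The conditional law of $\Pi$ given $X=x$ is
\[
 P_x(A)=\E[q(x-S);\,\Pi\in A]/g(x).
\]
Define a second law $Q_x$ in three steps. First choose $k$ and $\s$ with probability proportional to their weight in $G(x)$. Then choose a pair $(w,\Pi)$ from the law $\E[q(w-S);\Pi\in\cdot\,]\,dw/g_V(x)$, $w\in x+V$. This is the law of $(X,\Pi)$ conditioned only on the projection of $X$ on $V^\perp$. Finally write $x-w=\sum r_js_j$ and add the points $r_js_j$ to $\Pi$.

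\begin{corollary}\label{cor:tv}
Under the conditions of Theorem~\ref{th:main}, the total variation distance between $P_x$ and $Q_x$ is at most $C|x|^{-\delta}$.
\end{corollary}

\begin{proof}
Take $\varphi=q$ and insert in \eqref{eq:I} the indicator of $\Pi\cup\{r_1s_1,\dots,r_ks_k\}\in A$. Apply \eqref{eq:jac} and drop the two restrictions, which can only increase the integral. With Lemma~\ref{lem:leading} this gives
\[
 g(x)P_x(A)\leqslant(1+C\epsilon)G(x)Q_x(A)+C\epsilon g(x).
\]
Since $G(x)\leqslant(1+C\epsilon)g(x)$, we get $P_x(A)\leqslant Q_x(A)+C\epsilon$ for every $A$.
\end{proof}

For heavy-tailed sums on the line, where one jump suffices, a theorem of this type is due to Armend\'ariz and Loulakis \cite{AL}.

\begin{remark}\label{rem:outside}
Since $S\in K$, formula \eqref{eq:gq} gives $g(x)=O(e^{-\dist(x,K)})$ on $\R^d$ for every nondegenerate law. Power decay along a ray is thus possible only inside $K$ or on its boundary.
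\end{remark}

As in \cite{Saenko}, the remainder estimate defines a threshold coordinate. If $\varkappa(x)\geqslant\kappa$ and
\[
 |x|\geqslant x_\varepsilon=\max\{C,(C/\varepsilon)^{1/\delta}\},
\]
then $G(x)$ gives $g(x)$ with relative error at most $\varepsilon$. The same threshold serves all spectral measures and directions with $\varkappa(x)\geqslant\kappa$.

\section{Calculation of the probability density along rays and in the plane}\label{sec:calc}

The domains $\Theta_k(x)$ depend on the auxiliary parameter $\eta$. We now give formulas that are free of it. Let $K_j$ be the closure of the set of nonnegative combinations of at most $j$ vectors of $\supp\sigma$, with $K_0=\{0\}$.

\begin{corollary}\label{cor:ray}
Let $1\leqslant k\leqslant d$, and let $\xi$ be a unit vector interior to $K$ with $\xi\notin K_{k-1}$. Then for every $z\in\R^d$
\[
 \lim_{r\to\infty}r^{k(1+\alpha)}g(r\xi+z)=\frac1{k!}\int_{\{\s:\ \xi\in V(\s)\}}\Lambda(\xi,\s)\,g_{V(\s)}(z)\,\sigma^k(d\s)<\infty .
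\]
\end{corollary}

\begin{proof}
Put $x=r\xi+z$; here the constants may depend on $\sigma$, $\xi$ and $z$. For large $r$ Theorem~\ref{th:main} applies and $\dist(x,K_{k-1})\geqslant cr$. Hence the terms of \eqref{eq:main} of order less than $k$ vanish.

Let $m\geqslant k$, and let $\s\in\Theta_m(x)$ consist of vectors of $\supp\sigma$ and satisfy $\Lambda(x,\s)>0$. Order the vectors $z_j=y_js_j$ so that each is farthest, among those remaining, from the span of its predecessors. The corresponding distances satisfy $h_1\geqslant\dots\geqslant h_m$, $h_j\leqslant y_j$ and $\prod h_j=\Delta(\s)\prod y_j$. Therefore $\Lambda(x,\s)\leqslant\prod h_j^{-1-\alpha}$. By \eqref{eq:coord}, $h_j\geqslant T_{m-1}/2$ for all $j$.

Let $z'_j$ be the projection of $z_j$ on the span of $z_1,\dots,z_{k-1}$. Then $|z_j-z'_j|\leqslant h_k$. Repeated use of \eqref{eq:elim} gives $\sum z'_j=\sum c_jz'_j$, where $0\leqslant c_j\leqslant2^d$ and at most $k-1$ of the $c_j$ are nonzero. Since $\sum c_jz_j\in K_{k-1}$, we obtain $cr\leqslant T_m+d2^dh_k$. So $h_k\geqslant cr$ for large $r$.

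It follows that the terms of order $m>k$ are $o(r^{-k(1+\alpha)})$, and that $r^{k(1+\alpha)}$ times the integrand of order $k$ is bounded. Fix a $k$-tuple $\s$ from $\supp\sigma$. If it is linearly independent and $\xi$ is a nonnegative combination of it, all coefficients are positive, because $\xi\notin K_{k-1}$. Then $\s\in\Theta_k(x)$ for large $r$, and the rescaled integrand tends to $\Lambda(\xi,\s)g_V(z)$. Otherwise the integrand is eventually zero. Dominated convergence completes the proof.
\end{proof}

The case $k=1$ applies to every direction interior to $K$. It gives the limit that corresponds to the bound of Pruitt and Taylor:
\[
 r^{1+\alpha}g(r\xi+z)\to\sigma(\{\xi\})\,g_{\R\xi}(z).
\]
For $k=d$ the limit is an integral of an elementary function, and it is positive by Lemma~\ref{lem:lower}(a). If $\sigma$ has finite support and $k$ is the least number with $\xi\in K_k$, the limit is a finite positive sum. This is the situation studied by Hiraba \cite{Hiraba94,Hiraba03}.

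Now let $d=2$, let $\sigma$ be symmetric, and let $b=0$. Then $\varkappa(x)$ is a positive constant, which we take as $\kappa$. Write $s\wedge x=\det(s,x)$. Let $g_s$ be the density of $s\wedge X$, and put
\[
 m(s)=\int|s\wedge s'|^\alpha\sigma(ds'),\qquad\lambda_s=\frac{\pi\,m(s)}{2\Gamma(1+\alpha)\sin(\pi\alpha/2)} .
\]
Here $\kappa^2\leqslant m(s)\leqslant1$. The characteristic function of $s\wedge X$ is $\exp(-\lambda_s|t|^\alpha)$. In the notation of \cite{Saenko}, therefore, $g_s(p)=\lambda_s^{-1/\alpha}g(\lambda_s^{-1/\alpha}p,\alpha,0)$.

\begin{theorem}\label{th:plane}
For a nondegenerate symmetric law \eqref{eq:cf} in the plane and $0<\beta<\min(1,\alpha)$,
\begin{equation}\label{eq:plane}
 g(x)=\frac{1+O(|x|^{-\beta})}{2}\iint|s\wedge s'|^{1+2\alpha}\,\frac{g_s(s\wedge x)}{m(s)}\,\frac{g_{s'}(s'\wedge x)}{m(s')}\,\sigma(ds)\,\sigma(ds'),\qquad|x|\geqslant1 .
\end{equation}
The implied constant depends only on $\alpha$, $\beta$ and $\kappa$.
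\end{theorem}

\begin{proof}
Constants may now depend on $\beta$. The classical one-dimensional expansion \cite{Bergstrom,Zolotarev} gives $g_s(p)=\frac12m(s)|p|^{-1-\alpha}(1+O(|p|^{-\alpha}))$ as $|p|\to\infty$. Hence $g_s(p)$ is comparable with $(1+|p|)^{-1-\alpha}$, and
\begin{equation}\label{eq:a}
 a_s(p):=2|p|^{1+\alpha}g_s(p)/m(s)=1+O(|p|^{-\beta}),\qquad p\neq0 .
\end{equation}
Let $\Phi$ be one half of the double integral in \eqref{eq:plane}, and put
\[
 H=R^{-1-\alpha}\int(1+|s\wedge x|)^{-1-\alpha}\sigma(ds).
\]
Since $g_{s'}(s'\wedge x)\geqslant cR^{-1-\alpha}$, we have $\Phi\geqslant cH\geqslant cR^{-2-2\alpha}$. It suffices to prove $|g(x)-\Phi|\leqslant CR^{-\beta}H$.

\emph{Transformation of $\Phi$.} For $s'\neq\pm s$ write $x=y_1s+y_2s'$ and $y=(y_1,y_2)$. Then $|y|\geqslant R/2$ and $|s'\wedge x|=|y_1|\,|s\wedge s'|$. Put
\[
 F(y)=\frac{|y_1|^{3-\alpha}}{y_1^4+y_2^4},\quad F(0)=0,\qquad\sigma_s(ds')=\frac{|s\wedge s'|^\alpha}{m(s)}\,\sigma(ds').
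\]
Away from the origin $F$ is continuously differentiable and homogeneous of degree $-1-\alpha$. The probability measure $\sigma_s$ satisfies $\int|s\wedge s'|^{-\beta}\sigma_s(ds')\leqslant C$. By symmetry in $s$ and $s'$, we may multiply the integrand of $\Phi$ by $2y_1^4/(y_1^4+y_2^4)$. This gives
\[
 \Phi=\frac12\int\sigma(ds)\,g_s(s\wedge x)\int F(y)\,a_{s'}(s'\wedge x)\,\sigma_s(ds').
\]
Since $3-\alpha-\beta>0$, we have $F(y)|y_1|^{-\beta}\leqslant CR^{-1-\alpha-\beta}$. So \eqref{eq:a} yields
\begin{equation}\label{eq:Phi}
 \Phi=\frac12\int\sigma(ds)\,g_s(s\wedge x)\int F(y)\,\sigma_s(ds')+O(R^{-\beta}H).
\end{equation}

\emph{Transformation of $g$.} Put $\rho=(\sum_{z\in\Pi_1}|z|^4)^{1/4}$. The event $\Pi_1=\emptyset$ contributes $O(e^{-R})$ to $g(x)$. Off this event $\sum_{z\in\Pi_1}|z|^4/\rho^4=1$. The Mecke formula and the symmetry of $\sigma$ give
\begin{equation}\label{eq:gF}
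 g(x)=\frac12\int\sigma(ds)\int_{\R}\E\big[F(\tilde y)\,q(w)\big]\,dr+O(e^{-R}),\qquad
 \tilde y=(r1_{|r|>1},\rho),\quad w=x-rs-S .
\end{equation}

Fix $s$. Let $z^*=r^*s^*$, $|s^*|=1$, be the jump with the largest value of $|s\wedge z|$, provided that this value exceeds $1$. Otherwise put $z^*=0$ and $r^*=0$, and draw $s^*$ independently from $\sigma_s$. In terms of $t=|s\wedge z|>1$ and the direction $s'$ of $z$, the intensity of $\Pi$ is
\begin{equation}\label{eq:product}
 m(s)\,t^{-1-\alpha}dt\;\sigma_s(ds').
\end{equation}
The measure $\sigma_s$ is symmetric. By the marking theorem \cite[Theorem~5.6]{LP}, the line $\R s^*$ is therefore independent of $s\wedge S$ and has the law induced by $\sigma_s$. Let $y^*$ be the vector $y$ formed with $s'=s^*$. The value $F(y^*)$ depends only on the line $\R s^*$. The integral $\int q(w)\,dr$ depends only on $s\wedge S$ and has mean $g_s(s\wedge x)$. Thus
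\begin{equation}\label{eq:exact}
 \int_{\R}\E\big[F(y^*)\,q(w)\big]\,dr=g_s(s\wedge x)\int F(y)\,\sigma_s(ds').
\end{equation}

\emph{Comparison.} Put $Q=1+\#\Pi+|w|$ and $Z=Q+\sum_{z\in\Pi,\,z\neq z^*}|z|$. Then $|x-rs-r^*s^*|\leqslant Z$ and $|\rho-r^*|\leqslant Z$, so $|\tilde y-y^*|\leqslant4Z/|s\wedge s^*|$. If $F(\tilde y)\neq0$, then $|\tilde y|>1$ and $R\leqslant Q|\tilde y|$. Hence $F(\tilde y)\leqslant CQ^3R^{-1-\alpha}$ in all cases. Use this bound when $|\tilde y-y^*|>R/4$, and the mean value theorem otherwise. We obtain
\[
 |F(\tilde y)-F(y^*)|\leqslant CQ^3R^{-1-\alpha-\beta}Z^\beta|s\wedge s^*|^{-\beta}.
\]
Moreover $1+|s\wedge x|\leqslant Q\max(1,|s\wedge z^*|)$. In view of \eqref{eq:Phi}, \eqref{eq:gF} and \eqref{eq:exact}, it remains to show that
\begin{equation}\label{eq:last}
 \int_{\R}\E\big[Q^6Z^\beta|s\wedge s^*|^{-\beta}\max(1,|s\wedge z^*|)^{1+\alpha}q(w)\big]\,dr\leqslant C .
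\end{equation}

We use three facts. The function $|s\wedge s'|^{-\beta}$ has a bounded $\sigma_s$-integral. The function $(1+|w|)^7q(w)$ has a bounded integral over every line and over the plane. Finally, $\E[(2+\#\Pi)^7(1+\sum_{z\in\Pi}|z|)^\beta]\leqslant C$, because $\beta<\alpha$. On the event $z^*=0$ these facts give \eqref{eq:last} directly. On the event $z^*\neq0$, bound the integrand by a sum over all jumps with $|s\wedge z|>1$ in the role of $z^*$, and apply the Mecke formula. The factor $t^{1+\alpha}$ cancels the density in \eqref{eq:product}, and the map $(r,t)\mapsto w$ is affine with Jacobian of modulus one. The same three facts then give \eqref{eq:last}.
\end{proof}

When $\sigma$ is carried by two lines, $s\wedge X$ and $s'\wedge X$ are independent for the corresponding directions, and \eqref{eq:plane} holds with no error. Our last example shows that the exponents need not be of the form $d+\alpha$ or $k(1+\alpha)$.

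\begin{corollary}\label{cor:frac}
Consider a nondegenerate symmetric law in the plane and a unit vector $\xi$. Suppose that $\sigma\{s:|s\wedge\xi|\leqslant\epsilon\}\sim a\epsilon^\tau$ as $\epsilon\to0$, where $a>0$ and $0<\tau<1+\alpha$. Then
\[
 g(r\xi)\sim\frac{a\tau}{2}\,r^{-1-\alpha-\tau}\int_0^\infty t^{\tau-1}g_\xi(t)\,dt,\qquad r\to\infty .
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} with $x=r\xi$, and put $p=|s\wedge x|$ and $p'=|s'\wedge x|$. We have $r^\tau\sigma\{p\leqslant t\}\leqslant Ct^\tau$ and $r^\tau\sigma\{p\leqslant t\}\to at^\tau$ for all $t>0$. On $\Theta_2(x)$ we have $p,p'\geqslant T_1$. Since $r|s\wedge s'|\leqslant p+p'$,
\[
 \Lambda\leqslant|s\wedge s'|^{1+2\alpha}(pp')^{-1-\alpha}\leqslant Cr^{-1-\alpha}\min(p,p')^{-1-\alpha}.
\]
So the term $k=2$ is $O(r^{-1-\alpha-\tau}T_1^{\tau-1-\alpha})$, which is negligible. As $s\to\pm\xi$ we have $\lambda_s\to\lambda_\xi$, and hence $g_s/g_\xi\to1$ uniformly. The term $k=1$ is therefore equivalent to $\frac12r^{-1-\alpha}\int_{p<T_1}g_\xi(p)\,\sigma(ds)$. The two properties of $\sigma$ above and the bound $g_\xi(p)\leqslant C(1+p)^{-1-\alpha}$ allow us to pass to the limit.
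\end{proof}

\section{Discussion}

That a heavy-tailed process reaches a distant set by a few long jumps is a familiar principle \cite{RBZ,FS}. For a density two further difficulties arise. The necessary jumps may have very different lengths, and they may be almost linearly dependent. Lemma~\ref{lem:rare} deals with near dependence by comparing its contribution with $g(x)$ itself, so the order of $g(x)$ need not be known beforehand. Lemma~\ref{lem:leading} deals with the lengths. The condition that it places on the directions of the leading jumps does not involve the other jumps. This is why integrating out the other jumps produces a genuine marginal density.

A single level $T$ could not replace the levels $T_k$. Take three independent symmetric coordinates and $x=(R,0.9T,0.9T)$ with $1\ll T\ll R$. Two coordinate planes are then within distance $T$ of $x$, while no axis is. The density would be counted twice. Nor can the marginals be removed from the formula. If $X=(X_1,X_2)$ with independent symmetric $X_1\in\R$ and $X_2\in\R^{d-1}$, then $r^{1+\alpha}g(r,z)$ tends to a multiple of the density of $X_2$.

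The exponent $\delta$ in Theorem~\ref{th:main} is very small. We have not tried to optimize it, and we have not evaluated $C$. The general threshold $x_\varepsilon$ therefore expresses uniformity and is not a numerical prescription. The remainder in Theorem~\ref{th:plane} is much better. For $\alpha\leqslant1$ its exponent is arbitrarily close to the exponent $\alpha$ of the one-dimensional series.

\section{Conclusion}

Inside the cone generated by the spectral measure, the first term of a stable density at infinity is given by one formula for all spectral measures. The formula is uniform on compact sets of interior directions. It reduces the calculation at large $x$ in dimension $d$ to stable densities of dimension at most $d-1$. In the plane these are one-dimensional densities, to which the series and integral representations of \cite{Zolotarev,Ament,Saenko} apply. The best remainder exponent remains open. So does the exact behaviour on the boundary of the cone and outside it, when the spectral measure is carried by a closed hemisphere.

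\appendix
\section{The Mecke formula and the density of the small jumps}

For a Poisson process $\Pi$ with intensity $\mu$ and a measurable function $\psi$ that is nonnegative or bounded (recall that $\mu$ is finite),
\begin{equation}\label{eq:mecke}
 \E\sum\psi\big(z_1,\dots,z_k;\Pi\setminus\{z_1,\dots,z_k\}\big)=\int\E\,\psi(z_1,\dots,z_k;\Pi)\,\mu(dz_1)\cdots\mu(dz_k).
\end{equation}
The sum is over ordered $k$-tuples of distinct points of $\Pi$. A proof is given in \cite[Chapter~4]{LP}.

Estimates like the next one are standard (cf.\ \cite{Watanabe,KS}). We include the proof to show what the constant depends on.

\begin{lemma}\label{lem:q}
Suppose that $\varkappa(x)\geqslant\kappa$ for some $x$. Then $X'$ has a smooth density $q$, and $|\partial q(w)|\leqslant Ce^{-|w|}$ for every partial derivative $\partial$.
\end{lemma}

\begin{proof}
For a unit vector $u$, one of $\pm u$ has a nonnegative scalar product with $x$. Hence $\int\langle u,s\rangle^2\sigma(ds)\geqslant\kappa^2$. The measure $\nu'=\nu-\mu$ is carried by the unit ball and is at least $\nu/2$ on $B(0,1/2)$. The mean of $X'$ is bounded by $|b|+1$. So $\E e^{\langle u,X'\rangle}\leqslant C$ for $|u|\leqslant1$, and
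\[
 \big|\E e^{\langle u+it,X'\rangle}\big|=\E e^{\langle u,X'\rangle}\,\exp\Big\{-\int(1-\cos\langle t,z\rangle)e^{\langle u,z\rangle}\nu'(dz)\Big\}\leqslant Ce^{-c|t|^\alpha}.
\]
For $|t|\geqslant2$ the last inequality follows by restricting the integral to $|z|\leqslant1/|t|$. By Fourier inversion, every derivative of $e^{\langle u,w\rangle}q(w)$ is bounded uniformly in $|u|\leqslant1$. Thus $|\partial q(w)|\leqslant Ce^{-\langle u,w\rangle}$, and we take $u=w/|w|$.
\end{proof}

\end{document}
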